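# A Short Proof of the CMAX Guarantees, with a Corrected Step Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMAX, due to Vemula, Oza, Bagnell and Likhachev, steers a robot to a goal with an inaccurate model by penalizing the transitions that the model gets wrong. Its main theorem makes three claims: the robot reaches a goal, it needs at most $|\mathbb S|^2$ steps, and with full lookahead it needs at most $|\mathbb S|(|\mathcal X|+1)$ steps, where $\mathcal X$ is the set of incorrect transitions. We give a short, self-contained proof of the first and third claims. The second cannot be proved as stated: it fails on an instance with seven states, four actions and unit costs. Our proof replaces it with a bound that is attained exactly. The argument consists of one identity for the planner's update and one telescoping sum. It also covers the version for large state spaces, whose covering radius must be halved.

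## I. Introduction

A robot that plans with an inaccurate model will sometimes land where it did not expect to. CMAX [1] responds by making the offending action expensive and planning again, with the modeled dynamics left as they are. Its appeal is that this simple response comes with a guarantee.

Consider a robot in a corridor whose map shows several shortcuts to the exit from every cell. In reality each shortcut drops the robot back at the entrance. CMAX tries each shortcut once and eventually walks the length of the corridor. Every discovery costs it a fresh walk from the entrance, so a bound on the number of steps has to pay for these displacements.

The proof sketch in [1] combines the completeness theorem for RTAA\* [2] with a quadratic bound for LRTA\* [3]. Both results concern an agent that moves along the edges on which it plans, so neither pays for displacements. The corridor is in fact a counterexample to the quadratic bound claimed in [1].

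We argue directly. Each time the robot leaves a state, it marks that state with its current cost-to-go estimate. A correctly predicted step costs at most the mark left behind minus the mark found on arrival. In the sum over all steps, all but at most one mark per state cancels. This argument needs no result from real-time search, no optimality property of A\*, and no reference to optimal cost-to-go values. With $n=|\mathbb S|$, the outcome is as follows.

| Claim in [1, Theorems 4.1 and 4.2] | Outcome |
|---|---|
| A goal is reached, for any lookahead | Proved |
| At most $n(\lvert\mathcal X\rvert+1)$ steps with full lookahead | Proved, with $n-1$ in place of $n$ |
| At most $n^2$ steps | False. With unit costs and $m$ discoveries, the exact worst case is $\binom n2+m(n-1)$ |
| At most $n(\mathcal C(\delta)+1)$ steps with full lookahead | False. Proved with $\mathcal C(\delta/2)$, and no larger radius works |

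## II. Preliminaries

Let $\mathbb S$ be a set of $n$ states, $\mathbb A$ a finite set of actions, and $\mathbb G\subseteq\mathbb S$ a nonempty set of goals. At non-goal states, costs satisfy $0<c(s,a)\le 1$, and $c_{\min}$ denotes the least such cost. The true dynamics $f$ and the modeled dynamics $\hat f$ are maps $\mathbb S\times\mathbb A\to\mathbb S$. A *path* always follows $\hat f$ and stops at the first goal it meets.

A table $V:\mathbb S\to\mathbb R$ of cost-to-go estimates is *consistent* for a cost function $\tilde c$ if it vanishes on $\mathbb G$ and
$$V(s)\le \tilde c(s,a)+V(\hat f(s,a))\qquad(s\notin\mathbb G,\ a\in\mathbb A).$$
Raising costs preserves consistency. Summing the inequality along a path gives
$$V(s)\le\text{the }\tilde c\text{-cost of any path from }s\text{ to a goal}.\tag{1}$$
Admissibility is therefore not a separate hypothesis.

## III. Problem Setup

The robot knows $\hat f$ and $c$, but not $f$. It starts at $s_1$, executes $a_t$ in state $s_t$ at step $t$, and stops on reaching a goal. We write $T$ for the number of steps and $c_t=c(s_t,a_t)$. The set of *incorrect* pairs is
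$$\mathcal X=\{(s,a):f(s,a)\ne\hat f(s,a)\}.$$

As usual in heuristic search, the initial table is nonnegative, and consistency refers to the model being searched. These two conventions are not spelled out in [1]. Appendix D shows that the robot may never reach a goal if either is dropped. Ties may be broken arbitrarily.

## IV. Approach

We recall the components of CMAX from [1] and state what we prove about each. The proofs are in the Appendix.

### A. Penalized Model

CMAX keeps a growing set $P_t$ of *penalized* pairs, with $P_1=\emptyset$. At step $t$ it plans with the dynamics $\hat f$ and the costs
$$\tilde c_t(s,a)=\begin{cases}n&\text{if }(s,a)\in P_t,\\ c(s,a)&\text{otherwise.}\end{cases}$$

### B. Limited-Expansion Search

Given a non-goal state $s$, costs $\tilde c$, a table $V$ and a budget $K\ge1$, the planner [1, Algorithm 1] works as follows.

1. Set $g(s)=0$ and $g=\infty$ elsewhere. Open $s$. The closed list $C$ is empty.
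2. Pop an open state $x$ of least *priority* $p(x)=g(x)+V(x)$. If $x\in\mathbb G$ or $|C|=K$, set $s_{\rm best}=x$ and go to 4.
3. *Expand* $x$. Add it to $C$. Then, for each action $a$ such that $y=\hat f(x,a)\notin C$ and $g(x)+\tilde c(x,a)<g(y)$, lower $g(y)$ to that value, make $(x,a)$ the parent of $y$, and open $y$. Return to 2.
4. Let $F=p(s_{\rm best})$. The new table is $V'=F-g$ on $C$ and $V'=V$ elsewhere.

We close $x$ before scanning its successors so that self-loops are ignored, as in A\*. The parent pointers define a path from $s$ to $s_{\rm best}$, which we call the *plan*. The planner returns its first action.

**Lemma 4.1.** *Suppose that $V$ is consistent for $\tilde c$ and that some path leads from $s$ to a goal. Then the search is well defined, $V'\ge V$, and $V'$ is consistent for $\tilde c$. Every pair $(x,a)$ of the plan satisfies*
$$V'(x)=\tilde c(x,a)+V'(\hat f(x,a)).\tag{2}$$
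*If $K\ge n$, the plan ends at a goal.*

Appendix A derives this from the identity $V'=\max\{V,F-g\}$. We use nothing else about the planner.

### C. Warm Up: Small State Spaces

At step $t$, CMAX [1, Algorithm 2] searches from $s_t$, keeps the new table, and executes the returned action $a_t$. It arrives at $s_{t+1}=f(s_t,a_t)$. If $s_{t+1}\ne\hat f(s_t,a_t)$, we call the step a *surprise*, and the pair $(s_t,a_t)$ becomes penalized. The following is the hypothesis of [1].

**Assumption 4.1.** *At every step $t$, some path from $s_t$ to a goal uses no pair of $P_t$.*

**Theorem 4.1.** *Let Assumption 4.1 hold, and let the initial table be nonnegative and consistent for $c$. Then CMAX never executes a penalized pair, meets $m\le|\mathcal X|$ surprises, and reaches a goal. Moreover:*

*(a) For every $K\ge1$,*
$$c_{\min}T\le\sum_{t=1}^Tc_t\le\binom n2+m(n-1).$$

*(b) For $K\ge n$, even without nonnegativity,*
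$$T\le(n-1)(m+1).$$

The proof is in Appendix B. Part (b) implies the bound $|\mathbb S|(|\mathcal X|+1)$ of [1]. For unit costs, part (a) gives the claimed $T\le n^2$ whenever $m\le n/2+1$, and it always gives $T\le(|\mathbb A|+\tfrac12)n^2$.

### D. Large State Spaces

The second version of CMAX [1, Algorithm 3] uses a metric $d$ on $\mathbb S$, a tolerance $\xi\ge0$ and a radius $\delta>0$. A surprise is now the execution of a pair in
$$\mathcal X^\xi=\{(s,a):d(f(s,a),\hat f(s,a))>\xi\}.$$
As assumed in [1], a low-level controller removes smaller discrepancies, so every other step ends at the predicted state.

The *sphere* of radius $r$ about $(s,a)$ consists of the pairs $(s',a)$ with $d(s,s')\le r$. A surprise penalizes the whole sphere of radius $\delta$ about the executed pair. Let $\mathcal C(r)$ be the least number of spheres of radius $r$ that cover $\mathcal X^\xi$.

Between steps, the algorithm runs additional searches from states visited earlier. Like [1, Theorem 4.2], we consider exact tabular updates, so each search writes its result into the table.

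**Assumption 4.2.** *At every step $t$, some path from $s_t$ to a goal uses no pair in a sphere placed so far.*

This is the form in which [1, Appendix B] uses its hypothesis.

**Theorem 4.2.** *Let Assumption 4.2 hold, and let the initial table be nonnegative and consistent for $c$. Then the conclusions of Theorem 4.1 hold for this version of CMAX, with $m\le\mathcal C(\delta/2)$.*

The proof is in Appendix C. Only the count of surprises needs a new argument.

## V. Examples

The following instances show that the changes to the statements of [1] are necessary.

### A. A Corridor with False Shortcuts

Take states $1,\dots,7$, with start $1$, goal $7$, unit costs and four actions.

- The action *forward* leads from $i$ to $i+1$ under both $f$ and $\hat f$.
- At each $i\le5$, the other three actions are *shortcuts*. They lead to $7$ under $\hat f$ and to $1$ under $f$.
- At state $6$, all actions lead to $7$ under both.

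Let $V=1$ off the goal. This table is admissible and consistent for both dynamics. Assumption 4.1 holds because *forward* is never penalized.

Suppose the robot is at $i\le5$ and some shortcut there is unpenalized. After $i$ is expanded, the goal has priority $1$. The only other open state is $i+1$, with priority at least $2$. So the robot takes an unpenalized shortcut. Once all shortcuts at $i$ are penalized, it moves forward, by Theorem 4.1.

Each shortcut at $i$ thus costs a round trip of $i$ steps from the start. For every $K$ and every tie-breaking rule,
$$T=3(1+2+3+4+5)+6=51>49=|\mathbb S|^2.$$

### B. Effect of the Covering Radius

In the same corridor, take $\xi=0$ and any $r>\delta/2$. Choose $\rho$ with $\delta/2<\rho<\min\{r,\delta\}$. Put state $5$ at distance $\rho$ from every other state, and put all other pairs of states at distance $2\rho$. This is a metric. Three spheres of radius $r$ at state $5$ cover $\mathcal X^\xi$, so $\mathcal C(r)\le3$.

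A surprise at $i\le4$ penalizes its action only at $i$ and at $5$. The forward path verifies Assumption 4.2, and the reasoning above gives
$$T=3(1+2+3+4)+6=36>28\ge|\mathbb S|(\mathcal C(r)+1).$$
The case $r=\delta$ contradicts the covering bound of [1].

### C. Effect of Small Costs

Take two non-goal states, one goal and an exact model. One action swaps the non-goal states at cost $\varepsilon$, and another leads to the goal at cost $1$. Let $V=0$ and $K=1$. By induction, the swap has priority $t\varepsilon$ at step $t$, and it is chosen as long as $t\varepsilon<1$. Hence $T\ge1/\varepsilon$ on three states, and a step bound valid for all $K$ must depend on the costs.

### D. Attaining the Bounds

Fix $n\ge3$ and $m\ge0$. Take states $0,\dots,n-1$, with goal $0$, unit costs and $V=0$. Every action at $i\ge2$ leads, correctly, to $i-1$. State $1$ has one correct action to each other state. It also has $m$ incorrect actions, which lead to $0$ under $\hat f$ and to $n-1$ under $f$. The path $i,i-1,\dots,0$ verifies Assumption 4.1.

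Start at $1$ with $K=1$. At state $1$, the goal and all unvisited states tie at priority $1$. Break ties so that the robot does the following:

1. It jumps to $j=2,\dots,n-1$ in turn, using $j$ steps for each round trip.
2. It tries the $m$ incorrect actions, using $n-1$ steps for each round trip.
3. It moves to the goal.

The total is $\binom n2+m(n-1)$, which is equality in (a).

Now start at $n-1$ with $K=n$, and break ties in favor of the incorrect actions. The run takes $(n-1)(m+1)$ steps, which is equality in (b).

## VI. Related Work

The algorithms, the assumptions and the claims examined here are due to Vemula et al. [1], who credit the penalized model to Jiang [4]. Cutting the run at its surprises, as we do for part (b), is also their idea. Their sketch asserts that a full search produces the optimal cost-to-go table. That need not happen, since the search stops at the first goal, and we use only that no state repeats between surprises. The later analysis of A-CMAX++ [5, Theorem 4.1, part 2(a)] takes its $|\mathbb S|^2$ bound from [1].

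The facts collected in Lemma 4.1 are known. The monotone order of A\* priorities goes back to Hart, Nilsson and Raphael [6]. Koenig and Likhachev [2] showed that the RTAA\* update raises the table and preserves consistency. The equality along the plan appears in Hernández and Baier [7, Proposition 2]. We prove these facts together so that nothing has to be imported.

Paying for movement with increases in the table is the classical way to analyze LRTA\* [8], [3], and our marks are a form of that accounting. For $m=0$, the bound $\binom n2$ and instances attaining it are familiar from this literature [3], [9]. Charging separately for each outside disturbance resembles the analysis of moving target search by Ishida and Korf [10]. The radius $\delta/2$ comes from the standard comparison of packings with coverings. To our knowledge, the counterexamples and the sharp dependence on $m$ for CMAX are new.

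## VII. Discussion and Conclusion

The guarantees of CMAX follow from two facts: the table only rises, and its value at the robot's state stays below the penalty $n$. They give completeness and the full-lookahead bound of the main theorem of [1] at full strength, with one proof for both versions of the algorithm. The $|\mathbb S|^2$ bound and the bound with $\mathcal C(\delta)$ are false, and we have proved replacements that are sharp in the senses of Section V. Like the original analysis, ours does not cover function approximation of the table.

## Appendix

### A. Proof of Lemma 4.1

Goals are never closed. A path from $s$ to a goal therefore has a first state outside $C$, and that state is open. So there is always a state to pop. Since $|C|\le n-1$, a search with $K\ge n$ can stop only at a goal.

Expanding $x$ assigns priorities of the form $g(x)+\tilde c(x,a)+V(\hat f(x,a))$. By consistency these are at least $p(x)$, so states are popped in nondecreasing order of priority. At the end, $p\le F$ on $C$ and $p\ge F$ off $C$. In other words,
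$$V'=\max\{V,\;F-g\}.$$
In particular, $V'\ge V$. Off $C$ the table is unchanged, so it still vanishes on $\mathbb G$, and the consistency inequalities at states outside $C$ still hold.

Now let $x\in C$ and $y=\hat f(x,a)$. Then $g(y)\le g(x)+\tilde c(x,a)$. Indeed, the expansion of $x$ enforces this unless $y$ is already closed, and in that case it follows from
$$g(y)+V(y)=p(y)\le p(x)\le g(x)+\tilde c(x,a)+V(y).$$
Therefore
$$V'(x)=F-g(x)\le\tilde c(x,a)+F-g(y)\le\tilde c(x,a)+V'(y),$$
and $V'$ is consistent. If $(x,a)$ belongs to the plan, then it is the parent of $y$, and $y\in C\cup\{s_{\rm best}\}$. Both inequalities are then equalities, which gives (2). ∎

### B. Proof of Theorem 4.1

Let $V_t$ be the table just after the search at step $t$, and put $v_t=V_t(s_t)$. Costs only rise, so Lemma 4.1 shows by induction that $V_t$ is consistent for $\tilde c_t$ and that $0\le V_1\le V_2\le\cdots$.

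The path in Assumption 4.1 may be taken simple, so it costs at most $n-1$. By (2) and (1),
$$\tilde c_t(s_t,a_t)+V_t(\hat f(s_t,a_t))=v_t\le n-1.\tag{3}$$
The second term is nonnegative, so $\tilde c_t(s_t,a_t)<n$. Thus the executed pair is unpenalized, and the first term equals $c_t$. Each surprise penalizes its pair permanently, so there are $m\le|\mathcal X|$ surprises.

**Part (a).** Give every state the mark $0$. At step $t$, overwrite the mark of $s_t$ with $v_t$, and then read the mark $u_t$ of $s_{t+1}$. Marks are at most $n-1$, by (3). They never exceed the current table, because the table only rises. So (3) gives
$$c_t\le\begin{cases}v_t-u_t&\text{if step }t\text{ is not a surprise},\\ v_t\le v_t-u_t+(n-1)&\text{if it is.}\end{cases}$$
Sum over the first $\tau$ steps. A written mark is read at most once, since the next step overwrites it, and it cancels if it is read. Hence
$$\sum_{t\le\tau}c_t\le m(n-1)+(\text{sum of the marks written but not read}).$$
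The unread marks lie on distinct non-goal states, so they total at most $(n-1)^2$. As $c_t\ge c_{\min}>0$, this already bounds $\tau$, and the robot reaches a goal.

For the sharp constant, take the $k$ largest unread marks. Let $U$ be the set of their states, and let $t$ be the step at which the last of them was written. On a simple path from $s_t\in U$ to a goal that avoids $P_t$, let $x$ be the last state in $U$. At most $n-k$ states follow $x$, so by (1) its mark is at most $V_t(x)\le n-k$. The $k$th largest unread mark is therefore at most $n-k$. The unread marks total at most $\sum_{k=1}^{n-1}(n-k)=\binom n2$.

**Part (b).** Now every plan ends at a goal. By (2), the second term of (3) is the cost of the rest of the plan. It is thus nonnegative whatever the sign of the initial table, and the deductions from (3) stand.

Suppose step $t$ is not a surprise and $s_{t+1}\notin\mathbb G$. The rest of the plan then leads from $s_{t+1}$ to a goal, and no cost has changed. By (1),
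$$v_{t+1}\le v_t-c_t<v_t.$$
On the other hand, if $s_{t'}=s_t$ with $t'>t$, then $v_{t'}\ge v_t$, because the table only rises.

Cut the run after each surprise. Within each of the at most $m+1$ pieces, the steps start from distinct non-goal states. Each piece therefore has at most $n-1$ steps. ∎

### C. Proof of Theorem 4.2

Let $P_t$ be the union of the spheres placed before step $t$, so that Assumption 4.2 becomes Assumption 4.1. Each additional search starts at a previously visited state, from which a path to a goal exists. By Lemma 4.1, it can only raise the table, and it keeps the table consistent. Appendix B therefore applies unchanged.

In particular, no penalized pair is executed. Two surprises with the same action must then occur at states more than $\delta$ apart. By the triangle inequality, a sphere of radius $\delta/2$ contains the pair of at most one surprise. All such pairs lie in $\mathcal X^\xi$, so $m\le\mathcal C(\delta/2)$. ∎

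### D. Details on the Conventions

Both instances below have unit costs, start at $s$, and have the single goal $\gamma$. In both, Assumption 4.1 holds at every step and the robot never moves.

*Negative estimates.* Take states $s,y,\gamma$ and actions $a,b$. Every pair leads correctly to $\gamma$, except that $\hat f(s,b)=y$ and $f(s,b)=s$. The table with $V(s)=V(y)=-3$ is consistent. With $K=1$, the priority of $y$ is at most $0$ even after the penalty, and that of $\gamma$ is $1$. The robot executes $b$ forever.

*Consistency for $f$ only.* Take states $s,y,z,\gamma$ and actions $a,b,e$. Under $\hat f$, action $a$ moves along $s\to y\to z\to\gamma$, and $b$ takes $s$ to $\gamma$. Under $f$, action $e$ moves along $z\to y\to s\to\gamma$. All unlisted transitions are self-loops. Let $V$ be the true cost-to-go, with values $1,2,3$ at $s,y,z$, and let $K=4$. In every search, $\gamma$ has priority at most $4$ through $b$, while $z$ has priority $5$ if it is opened. So $z$ is never expanded, and the robot executes $b$ forever.
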